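# The Subgraphs of the Support Graphs of Extreme Points of the Subtour Elimination Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Subtour Elimination Problem (SEP) is the standard linear programming relaxation of the Symmetric Travelling Salesman Problem (STSP). The support graphs of its extreme points satisfy several edge counts, and such counts are used both in rounding algorithms and in enumerating the extreme points. They are necessary conditions only.

We determine exactly which graphs occur as subgraphs of these support graphs. They are the independent sets of Kalai's 2-hyperconnectivity matroid, and so can be recognized in randomized polynomial time. Each such graph on $k$ vertices is an induced subgraph of the support graph of an extreme point on fewer than $10k$ vertices. In contrast, deciding whether a graph is the entire support graph of an extreme point is NP-complete, even for Hamiltonian graphs of maximum degree 3. We also prove Pritchard's conjecture that the largest possible degree in the support graph of an extreme point on $n\ge 6$ vertices is $\lceil n/2\rceil$.

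## § 1. Introduction

The STSP asks for a cheapest Hamiltonian cycle in a complete graph with edge costs. Most lower bounds for it start from the SEP, and for metric costs the integrality gap of the SEP is conjectured to be $4/3$. Since a linear program attains its optimum at an extreme point, one would like to know what the extreme points of the SEP look like.

Knowledge of this kind has been decisive for related problems. Jain [10] used it for Steiner networks, and Goemans [9] and Singh and Lau [15] used it for spanning trees of bounded degree. Goemans' argument rests on a local property: no subgraph of the support graph has too many edges. For the SEP, Boyd and Pulleyblank [4] bounded the total number of edges. Boyd and Elliott-Magwood [3] sharpened the local count for bipartite subgraphs and added toughness conditions. They used these conditions to discard candidate graphs when listing the extreme points on 11 and 12 vertices. Pritchard [14] found extreme points with a vertex of degree $n/2$, and conjectured that the largest possible degree is $\lceil n/2\rceil$.

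This work leaves two basic questions open. What is the complete list of local restrictions on the support graph of an extreme point? And is there an efficient test for the support graphs themselves?

In this paper we answer both. In Section 2 we state our main theorem: a graph occurs inside the support graph of an extreme point if and only if it is independent in the 2-hyperconnectivity matroid of Kalai [11]. This condition is strictly stronger than the known counts. Every property of these support graphs that passes to induced subgraphs is a consequence of it. In Section 3 we give the construction that completes the proof, and we prove Pritchard's conjecture. In Section 4 we show that recognizing entire support graphs is NP-complete. None of these results gives a new bound on the integrality gap.

The closest earlier work on the matroid comes from phylogenetics and matrix completion. Dress, Huber and Steel [8] associated a matroid with the cuts of a fixed tree. Bernstein [1], using the tropical Grassmannian of Speyer and Sturmfels [16], described the graphs that are independent for at least one tree. The necessity of our condition can be deduced from [1] and the laminar cobases of [6], although we give a direct proof. The main new point is sufficiency, which requires a feasible point at which the right cuts are tight and all the prescribed edges are positive. A different link between the SEP and the geometry of points on a line was recently found by Cavey and Genlik [5].

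We end this section with notation. All graphs are simple. Let $K_n=(V,E)$, $n\ge3$. For $S\subseteq V$, let $\gamma(S)$ and $\delta(S)$ be the sets of edges with two ends and with exactly one end in $S$. We write $x(F)=\sum_{e\in F}x_e$, and let $\chi(F)$ be the incidence vector of $F$. The *SEP polytope* $S^n$ consists of the $x\in\mathbf R^E$ with

$$
\begin{array}{lll}
(1.1)\quad & x(\delta(v))=2 & \text{for all } v\in V,\\
(1.2) & x(\delta(S))\ge2 & \text{for all } \emptyset\ne S\subsetneq V,\\
(1.3) & x_e\ge0 & \text{for all } e\in E.
\end{array}
$$

Given the *vertex equalities* (1.1), the *cut constraint* (1.2) for $S$ is equivalent to $x(\gamma(S))\le|S|-1$. In particular $x_e\le1$. A set $S$ is *tight* if $x(\delta(S))=2$, and $e$ is a *1-edge* if $x_e=1$. The *support graph* of $x$ is $G_x=(V,E_x)$, where $E_x=\{e:x_e>0\}$. A family of sets is *laminar* if any two members are disjoint or nested.

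## § 2. Results on the subgraphs of support graphs

We begin with two known results.

**Theorem 2.1** (Cornuéjols et al. [6]). *Let $x$ be an extreme point of $S^n$. There is a laminar family $\mathcal L$ of tight sets such that $y=0$ is the only $y\in\mathbf R^{E_x}$ with $y(\delta(v))=0$ for all $v\in V$ and $y(\delta(S))=0$ for all $S\in\mathcal L$.* □

**Theorem 2.2** (Goemans [9]; Boyd and Elliott-Magwood [3]). *Let $x$ be an extreme point of $S^n$ and let $U\subseteq V$, $|U|\ge3$. Then $G_x[U]$ has at most $2|U|-b(U)-3$ edges, where $b(U)$ is its number of bipartite components.* □

Let $H=(U,F)$ be a graph, and choose a vector $p_v\in\mathbf R^2$ for each $v\in U$. A *stress* is a real matrix $(\omega_{uv})$ with $\omega_{uv}=-\omega_{vu}$, with $\omega_{uv}=0$ unless $uv\in F$, and with

$$(2.1)\qquad \sum_{v\in U}\omega_{uv}\,p_v=0\quad\text{for all }u\in U.$$

We call $H$ *independent* if, for some choice of $p$, its only stress is zero. The same then holds for generic $p$. The edge sets of the independent graphs on $U$ are therefore the independent sets of a linear matroid. This is the *2-hyperconnectivity matroid* [11].

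Up to signs and the order of its rows, the matrix of (2.1) is the transposed Jacobian of the functions $\det(p_u,p_v)$, $uv\in F$. Hence this matroid is also the algebraic matroid of the skew-symmetric matrices of rank at most 2, which is the form studied in [1].

Given an ordering $v_1,\dots,v_k$ of $U$, the *split graph* of $H$ has two vertices $v_i^-,v_i^+$ for each $i$. It has an edge $v_i^+v_j^-$ for each edge $v_iv_j\in F$ with $i<j$.

**Theorem 2.3** (Bernstein [1, Theorem 4.2 and Remarks 3.5, 4.3]). *A graph is independent if and only if its split graph is a forest for some ordering of its vertices.* □

We can now state our main theorem.

**Theorem 2.4.** *For a graph $H$ on $k\ge1$ vertices the following are equivalent.*

1. *$H$ is a subgraph of $G_x$ for some extreme point $x$ of some $S^n$.*
2. *$H$ is independent.*
3. *$H$ is an induced subgraph of $G_x$ for some extreme point $x$ of some $S^n$ with $n<10k$.*

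Clearly (3) implies (1), and we prove that (2) implies (3) in Section 3. Subgraphs of independent graphs are independent, so (1) implies (2) by Theorem 2.1 and the next lemma. The lemma is implicit in [1], and its proof is an elementary form of the degeneration used in [16].

**Lemma 2.5.** *Let $H=(U,F)$ be a graph and let $\mathcal L$ be a laminar family of non-empty subsets of $U$. Suppose that $y=0$ is the only $y\in\mathbf R^F$ with $y(\delta(v))=0$ for all $v\in U$ and $y(\delta(S))=0$ for all $S\in\mathcal L$. Then $H$ is independent.*

*Proof.* Let $Y=\{y\in\mathbf R^F: y(\delta(v))=0\text{ for all }v\}$. On $Y$ we have $y(\delta(S))=-2y(\gamma(S))$. By the hypothesis and compactness, there is an $\varepsilon>0$ such that every non-zero $y\in Y$ satisfies $|y(\gamma(S))|>\varepsilon\|y\|_1$ for some $S\in\mathcal L$.

Choose distinct reals $z_v$, $v\in U$, such that

$$|z_u-z_{u'}|\le\varepsilon|z_u-z_v|\quad\text{whenever } S\in\mathcal L,\ u,u'\in S,\ v\notin S.$$

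To do so, put the maximal members of $\mathcal L$ and the remaining vertices at distinct points. Then repeat inside each member, on a sufficiently small interval around its point.

Let $p_v=(1,z_v)$ and let $\omega$ be a stress, so that $\sum_v\omega_{uv}=\sum_v\omega_{uv}z_v=0$ for every $u$. The numbers $y_{uv}=\omega_{uv}(z_u-z_v)$ are symmetric in $u$ and $v$, and they define a vector $y\in Y$. For $S\in\mathcal L$ and a fixed $u'\in S$,

$$0=\sum_{u\in S}(z_u-z_{u'})\sum_{v\in U}\omega_{uv}=y(\gamma(S))+\sum_{u\in S,\ v\notin S}y_{uv}\,\frac{z_u-z_{u'}}{z_u-z_v}.$$

Hence $|y(\gamma(S))|\le\varepsilon\|y\|_1$ for every $S\in\mathcal L$. It follows that $y=0$, and so $\omega=0$. □

Theorem 2.4 has a geometric reading. By Laman's theorem [12], the count $2|U|-3$ says that a graph has no non-zero equilibrium stress as a bar framework with generic joints in the plane. Independence says the same for generic joints *on a parabola* (see [7]). Indeed, after rescaling we may take $p_v=(1,z_v)$, and then (2.1) is the equilibrium condition for the coefficients $\omega_{uv}/(z_u-z_v)$ at the joints $(z_v,z_v^2)$.

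**Corollary 2.6.** *The graphs on a fixed vertex set that occur as subgraphs of support graphs of extreme points of the SEP form the independent sets of a matroid. They can be recognized in randomized polynomial time, with one-sided error.*

*Proof.* The first statement is immediate from Theorem 2.4. For the second, choose the coordinates of the $p_v$ at random from $\{1,\dots,2|F|+1\}$ and accept if (2.1) has rank $|F|$. A dependent graph is never accepted. For an independent graph, some maximal minor is a non-zero polynomial of degree $|F|$. By the Schwartz–Zippel lemma it vanishes with probability less than $1/2$. □

The same class of graphs governs the relaxations used in [9], [10] and [15].

**Corollary 2.7.** *Consider the following two families of polytopes on complete graphs:*

(a) *the spanning tree polytope with added degree bounds $x(\delta(v))\le b_v$;*

(b) *$\{x: 0\le x\le1,\ x(\delta(S))\ge\max_{u\in S,v\notin S}r_{uv}\text{ for all }\emptyset\ne S\subsetneq V\}$.*

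*Here $b$ and $r$ are non-negative and integral. For either family, a graph can be formed from edges with $0<x_e<1$ at an extreme point $x$ of some member if and only if it is independent.*

*Proof.* Once the integral coordinates are fixed, the others are determined by equations on sets $\delta(v)$ and on sets $\gamma(S)$ or $\delta(S)$, with $S$ in a laminar family [9, 10]. So Lemma 2.5 applies.

Conversely, $S^n$ is a face of (b) with $r\equiv2$. Deleting one vertex maps $S^n$ affinely and bijectively onto (a) on $n-1$ vertices with $b\equiv2$. Given an independent $H$, add two isolated edges and apply Theorem 3.2 below with $\mu\equiv1$. All edges of $H$ are then fractional. For (a), delete a vertex outside $H$. □

We give a small example to show that Theorem 2.4 goes beyond the earlier conditions. The non-zero edges of a stress for generic $p$ form a graph of minimum degree at least 3, because any two of the $p_v$ are linearly independent. So

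$$(2.2)\qquad\text{a graph with no subgraph of minimum degree at least 3 is independent.}$$

The graphs $K_4$ and $K_{3,3}$ violate the count of Theorem 2.2, so by Theorem 2.4 and (2.2) they are circuits of the matroid. Glue them along an edge $ab$ and delete that edge. By circuit elimination the resulting graph $H_8$ is dependent. It therefore appears in no support graph of an extreme point, for any $n$.

Nevertheless, $H_8$ passes all three tests used to select candidate graphs in [3, §4]. It has minimum degree 3. It is Hamiltonian, so it meets the connectivity and toughness conditions. It is connected and non-bipartite, with $13=2\cdot8-3$ edges. Finally, its proper subgraphs satisfy the count because they are independent. To see this, note that a subgraph of minimum degree at least 3 contains each of the two glued parts entirely or uses none of its edges. It needs both parts to give $a$ degree at least 3, so (2.2) applies to every proper subgraph.

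## § 3. Results on extreme points with a chain of tight sets

In this section we construct the extreme points needed for Theorem 2.4. They are determined by a chain of tight sets together with some 1-edges. The same construction gives the extreme points of largest degree.

Let $P_0,\dots,P_m$ be an ordered partition of $V$ into parts of size one or two, with $|P_0|=|P_m|=1$. The *left weight* of $P_j$ is the total $x$-value of the edges joining it to earlier parts. Its *right weight* is defined in the same way with later parts.

**Lemma 3.1.** *Let $\Phi$ be the set of all $x\ge0$ that satisfy the vertex equalities, have value 1 on the edge inside each part of size two, and give $P_j$ left weight 1 for $0<j<m$. Then $\Phi$ is a face of $S^n$, and on $\Phi$ each of these $P_j$ has right weight 1.*

*Proof.* Let $x\in\Phi$. It suffices to check the cut constraints for non-empty sets $S$ disjoint from $P_m$. Suppose $S$ meets $c$ parts. The edges of $\gamma(S)$ inside parts have total value $|S|-c$. Every other edge of $\gamma(S)$ goes to the left from one of the last $c-1$ of these parts, so these edges have total value at most $c-1$. Hence $x(\gamma(S))\le|S|-1$, and $\Phi\subseteq S^n$.

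Within $S^n$, the condition on parts of size two says that every part is tight. The left and right weights of each part then sum to 2. The condition on left weights then says that $P_0\cup\dots\cup P_j$ is tight for every $j<m$. So $\Phi$ is a face. □

**Theorem 3.2.** *Let $H=(U,F)$ be an independent graph with $k$ vertices and at least one edge. Let $\mu_e$, $e\in F$, be positive integers with sum $q$, and let $n=2k+4q+3$. Then there is an extreme point $x$ of $S^n$ with $G_x[U]=H$ and $x_e=\mu_e/q$ for all $e\in F$.*

*Proof.* By Theorem 2.3, order $U$ as $v_1,\dots,v_k$ so that the split graph is a forest. Let $\mu_i^+$ and $\mu_i^-$ be the sums of $\mu$ over the edges joining $v_i$ to later and to earlier vertices. Then $\sum_i\mu_i^+=\sum_i\mu_i^-=q$.

Take new vertices $s,t,w_0,\dots,w_k$ and new pairs $A_j=\{a_j,a_j'\}$, $B_j=\{b_j,b_j'\}$ for $1\le j\le q$. Use the ordered partition

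$$s,\ A_1,\dots,A_q,\ w_0,\ v_1,\ w_1,\ v_2,\ \dots,\ v_k,\ w_k,\ B_q,\dots,B_1,\ t.$$

Write $a_0'=s$ and $a_{q+1}=w_0$. Give each $e\in F$ the value $\mu_e/q$, and add the following edges.

1. For $1\le j\le q$, the edge $a_ja_j'$ with value 1.
2. For $1\le j\le q+1$, the edge $a_{j-1}'a_j$ with value $1-1/q$.
3. The edges $sa_1',\dots,sa_q'$ and $sw_0$, each with value $1/q$.
4. From each of $a_1,\dots,a_q$, one edge of value $1/q$ to one of $w_1,\dots,w_k$, chosen so that $w_i$ receives exactly $\mu_i^+$ of them.
5. For $1\le i\le k$, the edge $v_iw_i$ with value $1-\mu_i^+/q$.

Add also the mirror images of these edges. In them $t$, $b_j$, $b_j'$ replace $s$, $a_j$, $a_j'$. In items 2 and 3, $w_k$ replaces $w_0$. In items 4 and 5, $w_{i-1}$ and $\mu_i^-$ replace $w_i$ and $\mu_i^+$. All other edges get value 0. This defines $x\ge0$ with $G_x[U]=H$.

The total value at $s$ is $(1-1/q)+(q+1)/q=2$. Each vertex of $A_j$ has three listed edges, with values $1$, $1-1/q$ and $1/q$, and $A_j$ has left weight 1. The vertex $w_0$ has left weight 1 by items 2 and 3, and the other $w_i$ have left weight 1 by items 4 and 5. Each $v_i$ has right weight $(1-\mu_i^+/q)+\mu_i^+/q=1$. Together with their mirror images, these facts show that $x$ lies in the face $\Phi$ of Lemma 3.1.

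We show that $x$ is the only point of $\Phi$ that vanishes outside the listed edges. Then $\{x\}$ is a face of $S^n$, as required. Let $x'$ be such a point. Put $\theta_j=x'_{sa_j'}$ for $j\le q$ and $\theta_{q+1}=x'_{sw_0}$. The left weights of $A_1,\dots,A_q,w_0$ give

$$x'_{a_{j-1}'a_j}=1-\theta_j\qquad(1\le j\le q+1).$$

The vertex equality at $a_j'$ now gives $\theta_{j+1}=\theta_j$. The one at $s$ gives $1+q\theta_1=2$, so every $\theta_j$ equals $1/q$. By the vertex equalities at $a_1,\dots,a_q$, every edge in item 4 has value $1/q$.

The left weight of $w_i$ then gives $x'_{v_iw_i}=1-\mu_i^+/q$. By the right weight of $v_i$, the edges of $H$ from $v_i$ to later vertices have total $x'$-value $\mu_i^+/q$. The mirror argument determines the mirror edges, and shows that the edges of $H$ from $v_i$ to earlier vertices have total $x'$-value $\mu_i^-/q$.

Thus $x'-x$ is supported on $F$. Viewed on the split graph, it sums to zero at every vertex. If it were non-zero, its support would be a non-empty forest, and the sum at a leaf of that forest would not be zero. Hence $x'=x$. □

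*Proof of Theorem 2.4.* It remains to show that (2) implies (3). An edgeless graph is an induced subgraph of a tour on $2k+1$ vertices. Otherwise take $\mu\equiv1$ in Theorem 3.2. The split graph is a forest in which $v_1^-$ and $v_k^+$ are isolated, so $q=|F|\le2k-3$ and $n\le10k-9$. □

Theorem 3.2 also shows that there is no arithmetic restriction on small values. Every positive rational weighting of an independent graph with total at most 1 occurs in some extreme point. If the total is less than 1, put the remainder on a new isolated edge.

We next settle Pritchard's conjecture. The proof counts tight constraints in the spanning tree formulation, as is done in [9] and [15].

**Theorem 3.3.** *If $x$ is an extreme point of $S^n$, then $G_x$ has maximum degree at most $\lceil n/2\rceil$. The bound is attained for every $n\ge6$.*

*Proof.* Let $r$ have degree $d$ in $G_x$. Take $\mathcal L$ from Theorem 2.1, replace each member containing $r$ by its complement, and add $V\setminus\{r\}$. The family is still laminar. The only $y\in\mathbf R^{E_x}$ with

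$$(3.1)\qquad y(\delta(v))=0\ \ (v\ne r),\qquad y(\gamma(S))=0\ \ (S\in\mathcal L)$$

is $y=0$.

Let $F$ be the set of edges of $G_x-r$ with $x_e<1$. Let $W$ be the set of vertices that are incident with $F$ and not adjacent to $r$. Partition $F$ into non-empty classes $F_1,\dots,F_c$ according to the smallest member of $\mathcal L$ containing both ends of an edge. We claim that the system

$$(3.2)\qquad y(F\cap\delta(v))=0\ \ (v\in W),\qquad y(F_i)=0\ \ (1\le i\le c)$$

has only the zero solution in $\mathbf R^F$. Indeed, any solution extends to a solution of (3.1): put $y=0$ on the 1-edges of $G_x-r$, and $y_{rv}=-y(F\cap\delta(v))$ for each neighbour $v$ of $r$. Hence $|F|\le|W|+c$.

Every $x(\gamma(S))$ with $S\in\mathcal L$ is an integer, and therefore so is every $x(F_i)$. Since $x(F_i)<|F_i|$, we get $x(F_i)\le|F_i|-1$. Summing gives

$$x(F)\le|F|-c\le|W|.$$

For each vertex $v$ in $W$ or adjacent to $r$, the number $x(F\cap\delta(v))+x_{rv}$ is a positive integer. Summing over these $|W|+d$ vertices gives

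$$|W|+d\le2x(F)+2\le2|W|+2.$$

As $|W|\le n-1-d$, we obtain $2d\le n+1$, which is the stated bound.

For sharpness, let $q\ge2$ and use the ordered partition $s,A_1,\dots,A_q,w_0,t$. Take the edges in items 1–3 of the proof of Theorem 3.2, the edges $a_1t,\dots,a_qt$ with value $1/q$, and the 1-edge $w_0t$. This point lies in $\Phi$, and the computation with the $\theta_j$ shows that it is extreme. Here $n=2q+3$ and $s$ has degree $q+2$. Subdividing $w_0t$ by a new one-vertex part gives an extreme point with the same degree and $n=2q+4$. For $n=6$, take the standard extreme point formed by two triangles of value $1/2$ joined by three 1-edges. □

**Corollary 3.4.** *If $x$ is an extreme point of $S^n$ and $G_x$ has a vertex of degree $d$, then the coordinates of $x$ have a common denominator of size at most $2^{n-1-d}$.*

*Proof.* The values of $x$ on $F$ solve the equations (3.2) with integral right-hand sides. Choose a non-singular square subsystem containing all $c$ equations for the classes. In each class, subtract one column from the others. Up to sign, the determinant becomes that of a matrix of order at most $|W|$ whose columns have at most four non-zero entries, each $\pm1$. By Hadamard's inequality it is at most $2^{|W|}$ in absolute value. Cramer's rule gives the claim on $F$, and the vertex equalities give it on $\delta(r)$. All other coordinates are integers. □

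The Fibonacci denominators in [14] show that exponential growth does occur.

## § 4. A limitation: Recognizing entire support graphs

The slowest stage of the enumeration in [3] takes a candidate graph and searches for the extreme points having it as their support graph. We show that this task is intractable, even for graphs that meet every local condition and every toughness condition satisfied by Hamiltonian graphs.

**Theorem 4.1.** *It is NP-complete to decide whether a graph $G$ on $n$ vertices equals $G_x$ for some extreme point $x$ of $S^n$. This holds even if $G$ is independent, has maximum degree 3, and is given together with a Hamiltonian cycle.*

The problem is in NP. An extreme point has polynomial encoding length, its feasibility is checked by a minimum cut computation, and a cobasis certifies that it is extreme.

Let $P(G)$ be the face of $S^n$ on which all edges outside $G$ vanish. We must decide whether $P(G)$ has an extreme point that is positive on every edge of $G$. We first encode a hard problem in a small linear system, and then realize that system as $P(G)$. The idea of realizing given polytopes as faces appears, for travelling salesman polytopes, in Billera and Sarangarajan [2].

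Let $\mathcal T$ be a non-empty family of 3-element subsets of $\{1,\dots,N\}$. It is NP-complete to decide whether $\{1,\dots,N\}$ has a 2-colouring with no monochromatic member of $\mathcal T$ [13]. Let $Q$ be the set of non-negative solutions of the following system, where $1\le i\le N$ and $T\in\mathcal T$:

$$
\begin{array}{ll}
(4.1)\quad & 2f\le1,\\[2pt]
(4.2) & f\le2g,\quad f\le3h,\quad t_i\le h,\quad h\le2t_i,\quad u_T\le\sum_{i\in T}t_i,\\[2pt]
(4.3) & h+\sigma_0\le f,\quad g+\sigma_T\le u_T,\quad u_T+\sigma_T'\le f.
\end{array}
$$

On $Q$, every variable and every left-hand side in (4.3) is at most $1/2$.

**Lemma 4.2.** *$Q$ has an extreme point with all coordinates positive if and only if the required 2-colouring exists.*

*Proof.* At a positive point, at most one of $t_i\le h$ and $h\le2t_i$ is tight. Counting each such pair once, the system has exactly as many inequalities as variables. So at a positive extreme point one inequality of each pair is tight, and so are all the others. This gives

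$$f=\tfrac12,\quad g=\tfrac14,\quad h=\tfrac16,\quad t_i\in\{\tfrac1{12},\tfrac16\},\quad u_T=\sum_{i\in T}t_i,$$

$$\sigma_0=\tfrac13,\quad \sigma_T=u_T-\tfrac14,\quad \sigma_T'=\tfrac12-u_T.$$

Conversely, each choice of the $t_i$ gives a point of $Q$, which is extreme because the tight system is triangular. It is positive exactly when no $T$ has its three values $t_i$ equal. □

To remove the coefficients, write $2f$ as $f+f'$, write $3h$ as $h+h'+h''$, and treat $2g$ and $2t_i$ likewise. Tie each copy $\xi'$ to its original $\xi$ by $\xi\le\xi'$ and $\xi'\le\xi$. This only duplicates coordinates, and we keep the name $Q$. The variables in each inequality are now distinct. Each $\sigma$-variable occurs in exactly one inequality, and every other variable occurs in at least two.

We now build $G$ from a Hamiltonian cycle $C$ and a matching of chords. The cycle is made of disjoint *pieces*, which are paths with one or two edges. Consecutive pieces are joined through an extra vertex that has degree 2 in $G$. A *contact* for a variable is a one-edge piece assigned to that variable.

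Each inequality gets a *module* of consecutive pieces, as in Table 1. The module also has some chords, and it provides a path, called a *route*, for each variable on the left-hand side. A contact, read from left to right, is also a route for its variable. The first and last vertices of a route are its *left port* and *right port*.

| Inequality | Pieces, from left to right | Chords | Routes |
|---|---|---|---|
| $\xi\le\eta_1+\dots+\eta_j$ | $a'a$; contacts for $\eta_1,\dots,\eta_j$; $bb'$ | $ab$ | $\xi$: $a'abb'$ |
| $\xi+\sigma\le\eta$ | $c^-cc^+$; $a'a$; contact for $\eta$; $bb'$; $d^-dd^+$ | $ab,\ cb',\ a'd$ | $\xi$: $c^-cb'baa'dd^-$; $\sigma$: $c^+cb'baa'dd^+$ |
| $f+f'\le1$ | $c^-cc^+$; $d^-dd^+$ | $cd$ | $f$: $c^-cdd^-$; $f'$: $c^+cdd^+$ |

Table 1. The three types of module

In the first two types, the vertices of the module lying on $C$ from $a$ to $b$ form its *core*.

Place the modules around $C$ in any order. Where necessary, add a single contact as a further module, so that every variable has an odd number of routes. Thus each $\sigma$-variable has one route and every other variable has at least three.

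Let $R_1,\dots,R_\rho$ be the routes of a variable $\xi$, in the cyclic order of their modules. Add a *linking chord* from the left port of $R_j$ to the right port of $R_{j+1}$, with indices modulo $\rho$. The routes and linking chords of $\xi$ form a cycle $Z_\xi$ that alternates between edges of $C$ and chords. Hence the symmetric difference $C_\xi=C\,\triangle\,Z_\xi$ is a 2-factor.

Every vertex of a piece now has exactly one chord. So $G$ is connected, has maximum degree 3 and has a vertex of degree 2. It is therefore independent by (2.2).

**Lemma 4.3.** *The 2-factor $C_\xi$ has one cycle on each core whose inequality has $\xi$ on its left-hand side, and exactly one other cycle.*

*Proof.* On such a core, $C_\xi$ consists of the arc of $C$ from $a$ to $b$ and the chord $ab$.

Delete the linking chords from $C_\xi$, and consider a module containing a route of $\xi$. We claim that the path entering the module from the left ends at the left port, and the path entering from the right ends at the right port. We also claim that these paths cover the module apart from the cycle just described.

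This is clear for contacts and for the first type. For the first route of the second type, the left path stops at $c^-$ and the right path is $d^+da'c^+cb'd^-$, omitting the vertices of degree 2. For the second route, the left path is $c^-cb'd^-da'c^+$ and the right path stops at $d^+$. For the third type, the same descriptions hold with $a'$ and $b'$ removed.

So outside the core cycles we have $\rho$ paths, the $j$th running from the right port of $R_j$ to the left port of $R_{j+1}$. A linking chord joins the end of path $j$ to the start of path $j+2$. Since $\rho$ is odd, the result is a single cycle. □

**Lemma 4.4.** *The formula*

$$(4.4)\qquad x=\chi(C)+\sum_\xi\xi\,\bigl(\chi(C_\xi)-\chi(C)\bigr),$$

*summed over all variables, defines an affine bijection from $Q$ to $P(G)$. Moreover $G_x=G$ if and only if all variables are positive.*

*Proof.* Let $x\in P(G)$. The edges at vertices of degree 2 are 1-edges. Call $1-x_e$ the *deficit* of an edge $e$ of a piece. The vertex equality at a vertex of a piece says that the value of its chord is the sum of the deficits of its one or two piece edges. So deficits and chord values agree along $Z_\xi$, except possibly at vertices named $c$ or $d$.

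In a module of the second type, the path $cb'baa'd$ carries a common value $\lambda$. The edges $cc^+$ and $dd^+$ both have deficit equal to the value $\sigma$ of the linking chord $c^+d^+$. Hence $c^-c$ and $d^-d$ have the same deficit $\lambda-\sigma$. There is only one module of the third type. So each of $Z_f$ and $Z_{f'}$ keeps a single value from one of its ports in that module around to the other, and $x_{cd}$ is the sum of these two values.

It follows that $x$ has the form (4.4), where $\xi\ge0$ is the common value of the linking chords of $Z_\xi$. In particular the variables are determined by $x$.

Let $I$ be the core of an inequality $L\le R$. The cut $\delta(I)$ consists of $a'a$ and $bb'$, each with value $1-L$, and of the two linking chords of each contact in $I$. These chords do leave $I$, since a variable has at most one route in each module. So for any $x$ of the form (4.4),

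$$(4.5)\qquad x(\delta(I))=2+2(R-L).$$

The cut constraint for $I$ is therefore $L\le R$. Also $f+f'=x_{cd}\le1$. Hence every point of $P(G)$ comes from a unique point of $Q$.

Conversely, take a point of $Q$ and define $x$ by (4.4). The vertex equalities hold and the chords have non-negative values. Each deficit is a single variable or a left-hand side in (4.3), so $x_e\ge1/2$ on $C$. If $S$ is not an arc of $C$, then $\delta(S)$ contains at least four edges of $C$, and so $x(\delta(S))\ge2$. If $S$ is an arc, then

$$x(\delta(S))=2+\sum_\xi\xi\,\bigl(|C_\xi\cap\delta(S)|-2\bigr).$$

This is at least 2 unless some $C_\xi$ has no edge in $\delta(S)$. In that case Lemma 4.3 shows that $S$ or its complement is a union of cores. Being an arc, it is a single core, and (4.5) applies. Thus $x\in P(G)$.

Finally, the edges of $C$ are always positive. The value of each chord is a sum of one or two variables, and each variable is the value of some chord. This gives the last statement. □

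*Proof of Theorem 4.1.* The graph $G$ and its Hamiltonian cycle $C$ can be built in polynomial time, and $G$ is independent with maximum degree 3. By Lemmas 4.2 and 4.4, $G$ is the support graph of an extreme point if and only if the required 2-colouring exists. □

We conclude with two questions. By Theorem 3.3, a star on $k$ vertices needs $n\ge2k-3$, so the best constant in Theorem 2.4 lies between 2 and 10. What is it? And can the test of Corollary 2.6 be made deterministic? By Theorem 2.4, the second question is the one Bernstein [1] raised for tree metrics and rank 2 matrices.
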